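# The worst-case value of nonmonotone acceptance in trust region methods with a scalar model: lower bounds and their sharpness on separable problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trust region methods with a scalar approximation of the Hessian are usually combined with a nonmonotone acceptance test. We study how much such a test can gain. Let $\epsilon\in[0,1]$ be the weight of the largest recent function value in the reference value, let $\kappa$ be the condition number, and put $K=\min\{\kappa^{3/4},\kappa^{2/3}\epsilon^{-1/6}\}$. For every large $\kappa$, we construct a separable strongly convex function of $2\lceil\kappa\rceil$ variables on which halving the initial optimality gap takes more than $K/300$ accepted steps, however the scalars and radii are chosen. Conversely, we give a randomized method that halves the gap with $O(K\ln^4\kappa\,\ln 2n)$ expected evaluations on every smooth strongly convex function of $n$ variables that is separable in an unknown orthonormal basis. This method knows the curvature bounds and uses a long memory. On separable problems of polynomial dimension, the optimal exponent of $\kappa$ is therefore $3/4$ for monotone methods and $2/3$ for methods that stay in the initial level set, against $1/2$ without any test.

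**Keywords:** Trust region methods; Nonmonotone technique; Scalar approximation of the Hessian; Worst-case complexity; Lower bounds.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is strongly convex and has a Lipschitz continuous gradient. We scale $f$ so that the Lipschitz constant is $1$ and the modulus of strong convexity is $1/\kappa$. The minimizer is $x^*$, and we write $f^*=f(x^*)$, $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $D=f_0-f^*$.

For large $n$, a trust region step is cheap if it comes from the simple subproblem

$$\min\ q_k(d)=g_k^Td+\tfrac12\gamma_k\|d\|^2\qquad \text{s.t.}\ \|d\|\le\Delta_k, \tag{2}$$

with a scalar $\gamma_k>0$. Its solution is $d_k=-\alpha_kg_k$, where $\alpha_k=\min\{1/\gamma_k,\Delta_k/\|g_k\|\}$. Saeidian and Peyghami [17] compute $\gamma_k$ from a modified secant formula [6] of Barzilai–Borwein type [5]. They accept the step when

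$$R_k-f(x_k+d_k)\ge\mu\,\big(q_k(0)-q_k(d_k)\big), \tag{3}$$

where $\mu$ is a fixed threshold and $R_k$ is the reference value of Ahookhosh and Amini [1]:

$$R_k=\epsilon_kf_{\ell(k)}+(1-\epsilon_k)f_k,\qquad f_{\ell(k)}=\max_{0\le j\le\min\{k,M\}}f_{k-j}. \tag{4}$$

The weight $\epsilon_k=0$ gives a monotone method, and $\epsilon_k=1$ gives the rule of Grippo, Lampariello and Lucidi [10].

Nonmonotone rules are used because forcing descent is believed to slow a method down. The standard theory does not measure this effect. It shows that nonmonotone methods retain guarantees like those of their monotone counterparts [7, 8, 9]. Particular step rules are known to be slow in the worst case, including exact line search [2] and the Barzilai–Borwein rule [18]. Such results leave open whether a better choice of $\gamma_k$ and $\Delta_k$ would make nonmonotonicity unnecessary.

Much more is known when there is no acceptance test. Chebyshev step lengths need $O(\sqrt\kappa)$ steps on quadratics [19], which is optimal for first-order methods in high dimension [15]. Altschuler and Parrilo showed that random step lengths give the same asymptotic rate on separable functions [4]. They also showed that the silver schedule needs about $\kappa^{0.786}$ steps on general functions [3]. After the lower bound of Ma and Chen [14], the silver exponent was proved optimal among schedules fixed in advance [11, 13]. Those lower bounds do not cover adaptive rules, which can in fact beat the silver rate [21]. We know of no published lower bound above $\sqrt\kappa$ that covers all line searches or all choices of scalar model.

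In this paper we bound what any choice of step lengths can achieve under a given acceptance test. From now on, $k$ counts accepted steps only. For $\epsilon\in[0,1]$, call a sequence **$\epsilon$-admissible** if

$$x_{k+1}=x_k-\alpha_kg_k,\qquad \alpha_k\ge0,\qquad f_{k+1}\le\epsilon f_0+(1-\epsilon)f_k. \tag{5}$$

Every method of the form (2)–(4) with $\mu\ge0$ and $0\le\epsilon_k\le\epsilon$ generates such a sequence, because $f_{\ell(k)}\le f_0$ by induction. The $0$-admissible sequences are the monotone ones. The $1$-admissible sequences are those that stay in the level set $\{x: f(x)\le f_0\}$. They include the iterates of Raydan's method [16] and of gradient methods with the Zhang–Hager rule [20]. Put

$$K=\min\{\kappa^{3/4},\ \kappa^{2/3}\epsilon^{-1/6}\}, \tag{6}$$

with $K=\kappa^{3/4}$ when $\epsilon=0$. We prove two main results.

- **Lower bound (Theorem 2).** For every large $\kappa$, there is one separable problem in dimension $2\lceil\kappa\rceil$ on which no $\epsilon$-admissible sequence halves the gap $D$ within $K/300$ steps. The step lengths may be chosen with complete knowledge of $f$, and rejected trials are not charged.
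- **Upper bound (Theorem 1).** If $f$ is separable in some orthonormal basis, a randomized method of the form (2)–(4) halves the gap with $O(K\ln^4\kappa\,\ln2n)$ expected evaluations. It needs the curvature bounds and a long memory $M$, but not the basis.

For separable problems with $2\lceil\kappa\rceil\le n\le\kappa^{O(1)}$, this determines the worst-case cost up to logarithmic factors:

| Acceptance test | Cost of halving the gap |
|---|---|
| monotone, or weight $\epsilon\le\kappa^{-1/2}$ | $\kappa^{3/4}$ |
| weight $\kappa^{-1/2}\le\epsilon\le1$, long memory | $\kappa^{2/3}\epsilon^{-1/6}$ |
| only $f_k\le f_0$ is required | $\kappa^{2/3}$ |
| none (see [4, 15] and Remark 3) | $\kappa^{1/2}$ |

On this class, nonmonotone acceptance therefore gains a power of $\kappa$ over the best possible monotone method. It also loses a power of $\kappa$ against methods with no test. The lower bounds hold a fortiori for the class of all smooth strongly convex functions. We prove matching upper bounds only under separability.

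Section 2 describes the algorithm, and Section 3 analyzes it. Section 4 constructs the worst-case problem and proves the lower bound. Section 5 concludes.

## 2 The new algorithm

The algorithm draws the scalar in (2) at random. The idea of random step lengths is taken from Kalousek [12] and Altschuler and Parrilo [4]. We use a slightly lighter tail than theirs. We also add two devices that keep the test from rejecting too many long steps: the radius is enlarged in stages, and each random step is followed by some steps of unit length.

Let $\kappa\ge e^4$, and put

$$p=\frac1{\ln\kappa},\qquad a=\frac12+p,\qquad \Lambda=324\,p^{-3}(4+\ln 4n),\qquad T=\lceil32K\Lambda\rceil .$$

Trial step lengths $\alpha$ are drawn independently from the distribution

$$\mathbb P(\alpha=1)=a,\qquad \mathbb P(\alpha>s)=(1-a)s^{-a}\quad(s\ge1). \tag{7}$$

Define $\nu_j=4^j$ and $h_j=2K\sqrt{\nu_j}$, and let $J\ge0$ be the largest integer with $h_J\le\kappa$. Since $K^3\ge\kappa^2$, we have

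$$\sqrt{\nu_j}\le\frac{\kappa}{2K}\le\frac K2,\qquad \nu_j^{3/2}\le\frac{h_j^2}{4\kappa}\le h_j\qquad(0\le j\le J). \tag{8}$$

**Algorithm 1:** *A randomized trust region algorithm with a scalar model*

**Input:** $x_0\in\mathbb R^n$, $\kappa\ge e^4$, $\epsilon\in[0,1]$ and $\mu\in[0,\frac14]$.

**Step 0:** If $\epsilon<\kappa^{-1/2}$, replace $\epsilon$ by $0$. Set $x=x_0$ and $j=0$.

**Step 1:** Set $g=\nabla f(x)$ and draw $\alpha$ from (7). If $\alpha>\nu_j$, go to Step 4.

**Step 2:** If
$$f(x-\alpha g)\le\epsilon f_0+(1-\epsilon)f(x)-\tfrac12\mu\alpha\|g\|^2, \tag{9}$$
replace $x$ by $x-\alpha g$. Otherwise go to Step 4.

**Step 3:** Apply the update $x\leftarrow x-\nabla f(x)$ exactly $\lceil\alpha/\sqrt{\nu_j}\rceil$ times.

**Step 4:** If $T$ draws have been made with the current $j$, increase $j$ by one. If $j>J$, return $x$. Otherwise go to Step 1.

One pass through Steps 1–4 is a *round*. The $T$ rounds with a given $j$ form *stage* $j$.

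**Remark 1.** The step in Step 2 solves (2) with $\gamma=1/\alpha$ and $\Delta=\nu_j\|g\|$. Inequality (9) is the test (3)–(4) with $M$ at least the number of steps in the run. A unit step lowers $f$ by at least $\frac12\|g\|^2$, so it always passes this test. Step 0 only makes the test stricter and does not change $K$. Hence the whole sequence of iterates is $\epsilon$-admissible.

**Remark 2.** From (7), $\mathbb E[\alpha\mathbf 1_{\alpha\le\nu}]=a\nu^{1-a}\le\sqrt\nu$ for $\nu\ge1$. A round therefore costs at most three evaluations of $(f,\nabla f)$ in expectation. Moreover,

$$\mathbb P(b/2\le\alpha\le b)\ge\frac1{27\sqrt b}\qquad(1\le b\le\kappa). \tag{10}$$

For $b\le2$, the interval contains the atom at $1$. For $b>2$, the probability equals $(1-a)(2^a-1)b^{-a}$, and we use $\frac12\le a\le\frac34$ and $b^p\le e$.

## 3 Convergence analysis

Throughout this section we make the following assumption.

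**A1.** There is an orthonormal basis $e_1,\dots,e_n$ such that
$$f(x)=f^*+\sum_{i=1}^n\phi_i(y_i),\qquad y_i=e_i^T(x-x^*).$$
Each $\phi_i$ is $(1/\kappa)$-strongly convex, has a $1$-Lipschitz derivative, and satisfies $\phi_i(0)=\phi_i'(0)=0$.

Let $y_{i,t}$ be coordinate $i$ at the start of round $t=0,1,\dots$. Strong convexity gives

$$\sum_i y_{i,0}^2\le2\kappa D. \tag{11}$$

Put $\lambda_{i,t}=\phi_i'(y_{i,t})/y_{i,t}\in[1/\kappa,1]$, with $\lambda_{i,t}=1$ if $y_{i,t}=0$. A step of length $\alpha$ multiplies the coordinate by $1-\alpha\lambda_{i,t}$. We say that it *overshoots* if $\alpha\lambda_{i,t}>1$. A step that does not overshoot increases none of $|y_i|$, $|\phi_i'(y_i)|$ and $\phi_i(y_i)$. Unit steps never overshoot.

By convexity, the lengths in $[0,\nu_j]$ that satisfy (9) in round $t$ form an interval $[0,b_t]$ with $b_t\ge1$. The number $b_t$ is determined before the draw, and the draw is accepted exactly when $\alpha\le b_t$. We call the round *blocked* if $b_t<\nu_j$. In a blocked round, (9) holds with equality at $\alpha=b_t$.

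The first lemma shows that rejecting long steps does not destroy the contraction produced by (7).

**Lemma 1.** *For $1/\kappa\le\lambda\le1$ and $1\le b\le\kappa$,*
$$\mathbb E\big[(|1-\alpha\lambda|^p-1)\mathbf 1_{\alpha\le b}\big]\le-\tfrac13p^2\min\{\sqrt\lambda,\lambda\sqrt b\}.$$

*Proof.* Let $\omega(u)=|1-u|^p-1$ and $I(U)=\int_0^U\omega(u)u^{-1-a}\,du$. Write $\mathrm B$ for the beta function. Integration by parts on $(0,1)$ and $(1,\infty)$, followed by the reflection formula, gives
$$I(\infty)=\frac pa\Big[\mathrm B(p,\tfrac12)-\mathrm B(p,\tfrac12-p)\Big]=\frac pa\,\mathrm B(p,\tfrac12)\Big(1-\frac1{\cos\pi p}\Big)\le-6p^2 .$$
Here we used $p\,\mathrm B(p,\frac12)\ge1$, $a\le\frac34$ and $1/\cos s\ge1+s^2/2$.

On $[0,1]$ we have $\omega(u)\le-pu$. Hence $I(U)\le-2pU^{1-a}\le-6p^2U^{1-a}$ for $U\le1$. Since $I$ decreases on $[0,2]$ and increases afterwards,
$$I(U)\le-6p^2\min\{1,U^{1-a}\}\qquad(U>0).$$

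The function $\omega$ is concave on $[0,1]$ and vanishes at $0$, so $\omega(\lambda s)\ge s\,\omega(\lambda)$ for $0\le s\le1$. Thus $\omega(\lambda)\le(1-a)\int_0^1\omega(\lambda s)s^{-1-a}ds$. The expectation in the lemma is therefore
$$a\,\omega(\lambda)+a(1-a)\int_1^b\omega(\lambda s)s^{-1-a}ds\le a(1-a)\lambda^aI(\lambda b)\le-\tfrac98p^2\min\{\lambda^a,\lambda b^{1-a}\}.$$
Finally, $\lambda^p\ge1/e$, $b^{-p}\ge1/e$ and $9/(8e)>1/3$. □

We classify the coordinates in each round, omitting the indices $i$ and $t$. A coordinate is

- of *type I* if $\lambda b>1$;
- of *type II* if $\lambda b\le1$ and $\big|\phi'\big(y-\frac b2\phi'(y)\big)\big|<\frac12|\phi'(y)|$;
- *steady* otherwise.

Define
$$A_{i,t}=\sum_{s<t}\min\{\sqrt{\lambda_{i,s}},\lambda_{i,s}\sqrt{b_s}\},\qquad A'_{i,t}=\sum_{s<t}\frac{\mathbf 1\{i\text{ is of type II in round }s\}}{\sqrt{b_s}},$$
and put $C_{i,t}=A_{i,t}+A'_{i,t}$. This counter never decreases. It grows by at least $1/\sqrt{b_t}$ in every round in which coordinate $i$ is not steady. We call the coordinate *active* while $C_{i,t}<\Lambda$, and *settled* afterwards.

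**Lemma 2.** *With probability at least $3/4$,*
$$|y_{i,t}|\le\kappa^{-3}|y_{i,0}|\qquad\text{for all } i,t \text{ with } C_{i,t}\ge\Lambda. \tag{12}$$

*Proof.* Fix $i$ with $y_{i,0}\ne0$, and omit this index. Step 3 does not increase $|y|$, so Lemma 1 shows that
$$X_t=|y_t|^p\exp(p^2A_t/3)$$
is a supermartingale. We claim that the same holds for
$$X'_t=|\phi'(y_t)|^p\exp(pA'_t/54-A_t).$$

In a steady round, $|\phi'|$ cannot increase. In a round of type II it cannot increase either, and by (10) it is at least halved with probability at least $1/(27\sqrt{b_t})$. As $1-2^{-p}\ge p/2$, the conditional expectation of $|\phi'|^p$ is then multiplied by at most $1-p/(54\sqrt{b_t})$.

In a round of type I, we have $A_{t+1}-A_t=\sqrt{\lambda_t}$. An overshoot has probability at most $(1-a)\lambda_t^a\le\frac12\sqrt{\lambda_t}$. After an overshoot,
$$|\phi'(y_{t+1})|\le|y_{t+1}|\le\alpha|\phi'(y_t)|\le\kappa|\phi'(y_t)|.$$
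Since $\kappa^p=e$, the conditional expectation of $|\phi'|^p$ is multiplied by at most $1+\sqrt{\lambda_t}$. This proves the claim.

Let $\theta=p^2/6$. By Hölder's inequality, $Z_t=X_t^{1-\theta}(X'_t)^\theta$ is a nonnegative supermartingale. We have $\lambda_t^{p\theta}\in[1/e,1]$ and $(1-\theta)p^2/3-\theta\ge p^3/324$. Hence
$$Z_0\le|y_0|^p,\qquad Z_t\ge e^{-1}|y_t|^p\exp(p^3C_t/324).$$
By the maximal inequality for nonnegative supermartingales, $\sup_tZ_t\le4n|y_0|^p$ with probability at least $1-1/(4n)$. On this event, $C_t\ge\Lambda$ implies $|y_t|^p\le e^{-3}|y_0|^p$, which is (12). A union bound over $i$ completes the proof. □

**Remark 3.** The proof of Lemma 2 uses only that $b_t\in[1,\kappa]$ is determined before the draw. If there is no test and every draw $\alpha\le\kappa$ is accepted, each counter grows by at least $\kappa^{-1/2}$ per round. Then $\lceil\Lambda\sqrt\kappa\rceil$ draws halve the gap with probability at least $3/4$. This is a finite-time form of the acceleration found in [4].

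Lemma 2 allows an active coordinate to become very large, and such a coordinate could block long steps. The next lemma rules this out once the coordinate has visited a point where $\lambda$ is small.

**Lemma 3.** *Let $1\le j\le J$, $\nu=\nu_j$ and $h=h_j$. Suppose that a coordinate starts some round of stage $j-1$ at a point $z\neq0$ with $|\phi'(z)|\le\delta:=|z|/h$. From that round until the end of stage $j$, the following statements hold.*

i) *At the start and end of each round, $|y|\le|z|$ and $|\phi'(y)|\le\sqrt\nu\,\delta$.*

ii) *If a trial step of length $b\le\nu$ overshoots, then $\phi\le b\nu\delta^2$ at the trial point.*

iii) *A round whose accepted step overshoots ends with $\phi\le\frac12\phi(z)$.*

*Proof.* We may assume $z>0$. We show by induction that each round starts and ends with

$$0\le y\le z,\qquad\text{or}\qquad -\nu\delta\le y<0\ \text{ and }\ |\phi'(y)|\le\sqrt\nu\,\delta. \tag{13}$$

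This implies i), because $0\le\phi'\le\delta$ on $[0,z]$ and $\nu\le h$. Steps that do not overshoot preserve (13).

Suppose that a step of length $b\le\nu$ overshoots from $y>0$. It lands in $[-b\delta,0)$, where $\phi\le\frac12b^2\delta^2$. If it is accepted, at least $b/\sqrt\nu$ unit steps follow, ending at a point $y'\le0$. Each of them moves the coordinate by at least $|\phi'(y')|$, and together they move it by at most $b\delta$. Hence $|\phi'(y')|\le\sqrt\nu\,\delta$ and $\phi(y')\le|y'||\phi'(y')|\le\nu^{3/2}\delta^2$.

Suppose instead that the step overshoots from $y<0$. It lands in $(0,b\sqrt\nu\,\delta]$, which lies in $(0,z]$ by (8). On this interval, $\phi\le b\sqrt\nu\,\delta^2\le\nu^{3/2}\delta^2$.

This proves (13) and ii). Statement iii) follows because (8) gives $\nu^{3/2}\delta^2\le z^2/(4\kappa)\le\frac12\phi(z)$. □

Call a stage *good* if at least $T/2$ of its rounds are not blocked. Let $S_t$ be the sum of the lengths accepted in Step 2 before round $t$.

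**Lemma 4.** *The following statements hold.*

i) *If stage $j$ is good, every coordinate that is still active at its end has $\lambda_{i,t}\le1/h_{j+1}$ in some round $t$ of that stage.*

ii) *With probability at least $3/4$, every good stage $j$ ends with $S_t\ge h_{j+1}$.*

*Proof.* For i), suppose that $\lambda_{i,t}>1/h_{j+1}$ throughout the stage. Since $\nu_j\le h_{j+1}$, each unblocked round adds at least $\sqrt{\nu_j}/h_{j+1}=1/(4K)$ to the counter. The total is at least $T/(8K)\ge\Lambda$, so the coordinate is settled.

For ii), consider the draws in the first $\lceil T/2\rceil$ unblocked rounds of stage $j$, completed by fresh draws if there are fewer such rounds. They are independent with law (7), because blocking is determined before each draw. By (10) and (8), the number of them in $[\nu_j/2,\nu_j]$ is binomial with mean at least $T/(54\sqrt{\nu_j})\ge\Lambda$.

By Chernoff's bound, this number is at least half its mean, except with probability at most $e^{-\Lambda/8}$. In a good stage, these draws are accepted, and their sum is then at least $T\sqrt{\nu_j}/216\ge h_{j+1}$. Finally, $(J+1)e^{-\Lambda/8}\le\kappa e^{-\Lambda/8}\le1/4$. □

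**Theorem 1.** *Suppose that A1 holds and $\kappa\ge e^4$. Algorithm 1 generates an $\epsilon$-admissible sequence and uses $O(K\ln^4\kappa\,\ln2n)$ evaluations in expectation. With probability at least $1/2$, its output satisfies $f(x)-f^*\le D/2$. The implied constant is absolute.*

*Proof.* Admissibility and the cost follow from Remarks 1 and 2, since there are $(J+1)T$ rounds. Assume $D>0$, and write $F_t$ for the gap at the start of round $t$.

We work on the intersection of the events in Lemma 2 and Lemma 4 ii), which has probability at least $1/2$. If $\epsilon=0$, we may also assume $F_t>D/2$ in every round, since otherwise monotonicity gives the result. By (11) and (12), the settled coordinates contribute at most $\kappa^{-3}D$ to $F_t$.

We prove by induction that all stages are good. Stage $0$ has no blocked round. Let $1\le j\le J$, and suppose that stages $0,\dots,j-1$ are good. By Lemma 4 i), Lemma 3 applies in each of the stages $1,\dots,j$ to every coordinate that is active there.

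*Bounds for active coordinates.* Up to the end of stage $j$, every active coordinate satisfies

$$|y_{i,t}|\le|y_{i,0}|,\qquad \phi_i(y_{i,t})\le\max\{e^{-S_t/\kappa},\tfrac12\}\,\phi_i(y_{i,0}). \tag{14}$$

This follows by induction on $t$. By convexity, an accepted step of length $\alpha$ that does not overshoot multiplies $\phi_i$ by at most $1-\alpha\lambda_{i,t}\le e^{-\alpha/\kappa}$. There are no overshoots in stage $0$. For a later overshoot, we use Lemma 3 i) and iii), together with (14) at the earlier round in which the coordinate was at $z$.

*An inequality for blocked rounds.* Write $\nu=\nu_j$, $h=h_j$ and $\delta_i=|y_{i,0}|/h$. By (14), $\delta_i$ is at least the number $\delta$ of Lemma 3. Consider a blocked round $t$ of stage $j$. Put $b=b_t$ and $y_i=y_{i,t}$, and define
$$Q_i=\phi_i\big(y_i-b\phi_i'(y_i)\big)-\phi_i(y_i)+\tfrac14b\,\phi_i'(y_i)^2 .$$
There are three cases.

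- If the coordinate is steady, then $Q_i\le0$. The first half of the step already lowers $\phi_i$ by at least $\frac14b\,\phi_i'(y_i)^2$, and the second half does not raise it.
- If it is active and not steady, then $Q_i\le2b\nu\delta_i^2$ by Lemma 3 i) and ii). Let $U_t$ be the set of these coordinates.
- If it is settled, then $Q_i\le\kappa^2y_i^2$. By (11) and (12), these terms sum to at most $2\kappa^{-3}D$.

On the other hand, (9) holds with equality at $b$. Since $\mu\le\frac14$ and $\|g\|^2\ge2F_t/\kappa$,
$$\sum_iQ_i\ge\epsilon(D-F_t)+\tfrac18b\|g\|^2\ge\epsilon(D-F_t)+\frac{bF_t}{4\kappa}.$$
Dividing by $b\in[1,\nu]$ gives

$$\frac{F_t}{4\kappa}+\frac{\epsilon(D-F_t)}{\nu}-2\kappa^{-3}D\ \le\ 2\nu\sum_{i\in U_t}\delta_i^2. \tag{15}$$

*Counting blocked rounds.* Each round with $i\in U_t$ adds at least $1/\sqrt\nu$ to the counter of $i$. Hence $i$ belongs to $U_t$ in at most $\Lambda\sqrt\nu+1\le2\Lambda\sqrt\nu$ rounds of the stage. By (11), $\sum_i\delta_i^2\le\kappa D/(2K^2\nu)$. The right-hand sides of (15), summed over the blocked rounds of the stage, are therefore at most

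$$2\Lambda\sqrt\nu\,\kappa D/K^2. \tag{16}$$

**Case I.** $\epsilon=0$, so that $K^4=\kappa^3$. Since $F_t>D/2$, the left-hand side of (15) is at least $D/(16\kappa)$. By (16) and (8), the number of blocked rounds is at most
$$32\Lambda\sqrt\nu\,\kappa^2/K^2\le16\Lambda\kappa^3/K^3=16\Lambda K\le T/2.$$

**Case II.** $\epsilon\ge\kappa^{-1/2}$, so that $\epsilon K^6=\kappa^4$. By Lemma 4 ii), $S_t\ge h$ throughout stage $j$. Since $h\le\kappa$, (14) yields
$$F_t\le\Big(1-\frac h{2\kappa}\Big)D+\kappa^{-3}D.$$
The left-hand side of (15) is thus at least
$$\frac{\epsilon KD}{\kappa\sqrt\nu}-3\kappa^{-3}D\ge\frac{\epsilon KD}{2\kappa\sqrt\nu},$$
because $\epsilon K/(\kappa\sqrt\nu)\ge\kappa^{-3/2}$. By (16) and (8), the number of blocked rounds is at most
$$\frac{4\Lambda\nu\kappa^2}{\epsilon K^3}\le\frac{\Lambda\kappa^4}{\epsilon K^5}=\Lambda K\le T/2.$$

In both cases stage $j$ is good, which completes the induction. In particular, stage $J$ is good. Since $1/h_{J+1}<1/\kappa\le\lambda_{i,t}$, Lemma 4 i) shows that all coordinates are settled at its end. The final gap is then at most $\kappa^{-3}D\le D/2$. □

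**Remark 4.** If Algorithm 1 is restarted from its output, the combined sequence remains $\epsilon$-admissible, since a run never ends above its starting value. In expectation, at most two runs are needed to halve the gap. After $r$ runs, the expected gap is at most $(3/4)^rD$.

## 4 A worst-case test problem

The problem has two groups of variables. One group forces the acceptance test to reject every very long step. The other is a quadratic, which forces steps of bounded length to be much shorter on average. Throughout this section, $\kappa$ exceeds a sufficiently large absolute constant.

Let $m=\lceil\kappa\rceil$ and $\zeta(\lambda)=(\kappa+1-2\kappa\lambda)/(\kappa-1)$. Define $\lambda_1,\dots,\lambda_m\in[1/\kappa,1]$ by $\zeta(\lambda_i)=\cos\frac{(2i-1)\pi}{2m}$. For $x=(u,v)\in\mathbb R^m\times\mathbb R^m$, put

$$f(x)=\frac12\sum_{i=1}^m\lambda_iu_i^2+\sum_{j=1}^m\psi_j(v_j),\qquad \psi_j(s)=\frac{s^2}{2\kappa}+\frac{\kappa-1}{2\kappa}\Big(\frac jm-s\Big)_+^2, \tag{17}$$

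where $s_+=\max\{s,0\}$. The starting point has $u_i=\kappa^{-2}$ and $v_j=1$ for all $i$ and $j$.

This function satisfies A1, and it does not depend on $\epsilon$. The minimizer of $\psi_j$ is $v_j^*=(1-1/\kappa)j/m$, with value $(1-1/\kappa)(j/m)^2/(2\kappa)$. Hence $f\ge0$, $f_0\le1$, and $D\to1/3$ as $\kappa\to\infty$.

Consider any sequence $x_{k+1}=x_k-\alpha_kg_k$ with $\alpha_k\ge0$, and put
$$\Sigma_k=\sum_{l<k}\alpha_l,\qquad w_k=\prod_{l<k}(1-\alpha_l/\kappa).$$

**Lemma 5.** *Suppose that $\Sigma_k\le\kappa/10$. Then the following statements hold.*

i) *We have $w_k\ge0.9$, and $v_{j,k}=w_k$ for all $j\le mw_k$.*

ii) *We have $f_k-f^*>D/2$.*

iii) *If $\alpha_k\ge5$ and $\tau=\alpha_k/\kappa$, then*
$$W_k:=\frac{\kappa-1}{2\kappa}\sum_{j\le mw_k}\Big(\frac jm-v_{j,k+1}\Big)_+^2\ \ge\ \frac{\kappa}{50}\,\tau^2\min\{\tau,1\}.$$

*Proof.* The numbers $w_0,\dots,w_k$ are nonincreasing, and $w_k\ge1-\Sigma_k/\kappa\ge0.9$. Since $\psi_j'(s)=s/\kappa$ for $s\ge j/m$, statement i) follows by induction.

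Consequently,
$$f_k-f^*\ge\frac1{2\kappa}\sum_{j\le0.9m}\big(0.81-(j/m)^2\big).$$
The right-hand side tends to $0.243>1/6$ as $\kappa\to\infty$. This proves ii).

For iii), the coordinates with $j\le mw_k$ move to $w_k-\tau w_k$. Put $\rho=w_k\min\{\tau,1\}$, so that $m\rho\ge4$. At least $m\rho/2-1\ge m\rho/4$ indices satisfy $w_k-\rho/2<j/m\le w_k$. For each of them, $j/m-v_{j,k+1}\ge\tau w_k/2$. Thus
$$W_k\ge\frac{(1-1/\kappa)\,m\,w_k^3}{32}\,\tau^2\min\{\tau,1\},$$
which gives iii). □

**Lemma 6.** *Let the sequence be $\epsilon$-admissible, and put*
$$\bar\alpha=18\kappa^2/K^2=18\max\{\kappa^{1/2},(\epsilon\kappa^2)^{1/3}\}.$$
*If $\Sigma_k\le\kappa/10$ and $\alpha_l\le\bar\alpha$ for all $l<k$, then $\alpha_k\le\bar\alpha$.*

*Proof.* Suppose that $\alpha_k>\bar\alpha$, and put $\tau=\alpha_k/\kappa$. We bound from below the change of each term of (17) during this step.

If $\lambda_i\ge2/\bar\alpha$, then $|1-\alpha_k\lambda_i|\ge1$, so the term $\frac12\lambda_iu_i^2$ does not decrease. If $\lambda_i<2/\bar\alpha$, then no earlier step has increased $|u_i|$. These terms sum to at most $m\kappa^{-4}/2\le\tau$, so together they decrease by at most $\tau$.

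If $v_{j,k}<j/m$, then $\psi_j'(v_{j,k})=v_{j,k}-v_j^*$ and $\psi_j(v_{j,k})-\psi_j(v_j^*)=\frac12(v_{j,k}-v_j^*)^2$. By strong convexity,
$$\psi_j(v_{j,k+1})-\psi_j(v_j^*)\ge\frac{(\alpha_k-1)^2}{2\kappa}(v_{j,k}-v_j^*)^2 .$$
Since $\alpha_k\ge1+\sqrt\kappa$, these terms do not decrease.

If $v_{j,k}\ge j/m$, then $v_{j,k+1}=(1-\tau)v_{j,k}$. The first summand of $\psi_j$ decreases by at most $\tau v_{j,k}^2/\kappa$, and these amounts sum to at most $2\tau f_k\le2\tau$. The second summands vanish before the step and sum to at least $W_k$ after it.

Admissibility gives $f_{k+1}-f_k\le\epsilon(f_0-f_k)\le\epsilon$. Combining these estimates with Lemma 5 iii), we obtain
$$\frac\kappa{50}\,\tau^2\min\{\tau,1\}\le3\tau+\epsilon .$$
For $\kappa>200$, this excludes $\tau\ge1$. For $\tau<1$, it implies $\kappa\tau^2\le300$ or $\kappa\tau^3\le100\epsilon$. Either inequality contradicts $\alpha_k>\bar\alpha$. □

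The next lemma rests on the classical growth estimate for Chebyshev polynomials outside $[-1,1]$. We apply it at a negative value of $\lambda$, which makes the bound on the step lengths enter.

**Lemma 7.** *Let $0<\bar\alpha\le\kappa$ and $N+1\le\kappa/2$. If $\alpha_k\le\bar\alpha$ for all $k<N$ and $f_N\le\kappa/2$, then*
$$\Sigma_N\le6N\sqrt{\bar\alpha}+6\bar\alpha\ln\kappa .$$

*Proof.* Let $P(\lambda)=\prod_{k<N}(1-\alpha_k\lambda)$. Since $u_{i,N}=\kappa^{-2}P(\lambda_i)$, the bound on $f_N$ gives $|P(\lambda_i)|\le\kappa^3$ for every $i$.

Expand $P(\lambda)=\sum_{l=0}^Nc_l\mathsf T_l(\zeta(\lambda))$ in Chebyshev polynomials. As $N<m$, discrete orthogonality at the nodes $\zeta(\lambda_i)$ gives $|c_l|\le2\max_i|P(\lambda_i)|\le2\kappa^3$. Also,
$$1\le\zeta(-1/\bar\alpha)\le1+8/\bar\alpha\le\cosh(4/\sqrt{\bar\alpha}).$$
Using $\mathsf T_l(\cosh s)=\cosh(ls)$, we find
$$P(-1/\bar\alpha)\le2(N+1)\kappa^3e^{4N/\sqrt{\bar\alpha}}\le\kappa^4e^{4N/\sqrt{\bar\alpha}}.$$

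On the other hand, $1+s\ge2^s$ on $[0,1]$, so
$$P(-1/\bar\alpha)=\prod_{k<N}(1+\alpha_k/\bar\alpha)\ge2^{\Sigma_N/\bar\alpha}.$$
Taking logarithms and using $4/\ln2<6$ proves the lemma. □

**Theorem 2.** *There is an absolute constant $\kappa_0$ such that, for $\kappa\ge\kappa_0$, the problem (17) with the stated starting point has the following properties.*

i) *For every $\epsilon\in[0,1]$, every $\epsilon$-admissible sequence satisfies $f_N-f^*>D/2$ for all $N\le K/300$.*

ii) *Let $1\le H\le\kappa/\ln^4\kappa$. Every sequence of gradient steps with nonnegative lengths and $\sup_k(f_k-f^*)\le HD$ satisfies $f_N-f^*>D/2$ for all $N\le\kappa^{2/3}H^{-1/6}/300$.*

*Proof.* For i), take $\bar\alpha$ from Lemma 6, and note that $\bar\alpha\le18\kappa^{2/3}$. Let $N\le K/300$, and suppose that $\alpha_k\le\bar\alpha$ for all $k<N$. Since $f_N\le f_0\le1$, Lemma 7 gives
$$\Sigma_N\le\frac{6\sqrt{18}}{300}\,\kappa+108\,\kappa^{2/3}\ln\kappa\le\frac\kappa{10}$$
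for large $\kappa$. Lemma 6 then gives $\alpha_N\le\bar\alpha$. By induction, $\Sigma_N\le\kappa/10$ for all $N\le K/300$, and Lemma 5 ii) applies.

For ii), we have $f_k\le f^*+HD\le Hf_0\le H$ for all $k$. Take $\bar\alpha=(50H\kappa^2)^{1/3}$, which lies in $[5,\kappa]$ for large $\kappa$. If $\Sigma_k\le\kappa/10$ and $\alpha_k>\bar\alpha$, then Lemma 5 iii) gives $f_{k+1}\ge W_k>H$, which is impossible. This observation replaces Lemma 6 in the induction. For $N$ in the stated range, Lemma 7 gives
$$\Sigma_N\le0.04\,\kappa+O\big(\kappa(\ln\kappa)^{-1/3}\big)\le\kappa/10 ,$$
and we conclude as before. □

Part ii) shows that a gradient method with nonnegative step lengths can halve the gap of (17) in $\kappa^{1/2+o(1)}$ steps only if it first lets the gap grow by a factor $\kappa^{1-o(1)}$.

**Corollary 1.** *Let $\kappa\ge\kappa_0$, $n\ge2\lceil\kappa\rceil$ and $\epsilon\in[0,1]$. Among methods that know the curvature bounds and generate $\epsilon$-admissible sequences, the optimal worst-case expected number of evaluations for halving the gap under A1 lies between $K/300$ and $O(K\ln^4\kappa\,\ln2n)$.*

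*Proof.* The upper bound follows from Theorem 1 and Remark 4. For the lower bound, add to (17) quadratic terms in further variables that start at their minimizers. Each step that moves the iterate needs the gradient at its starting point, so Theorem 2 i) applies. □

**Corollary 2.** *There is an absolute constant $c>0$ with the following property. For every large $N$, there are a convex function with $1$-Lipschitz gradient and a starting point such that every $0$-admissible sequence satisfies*
$$\min_{k\le N}f_k-f^*\ge c\,\|x_0-x^*\|^2N^{-4/3}.$$
*The same statement holds for $1$-admissible sequences with $N^{-3/2}$ in place of $N^{-4/3}$. The dimension depends on $N$.*

*Proof.* Apply Theorem 2 i) with $\kappa=(300N)^{4/3}$ and $\kappa=(300N)^{3/2}$, respectively, and use $D\ge\|x_0-x^*\|^2/(2\kappa)$. □

**Remark 5.** The function (17) is not twice differentiable, as is assumed in [17]. For fixed $\kappa$ and $\epsilon$, Theorem 2 i) remains true after each $\psi_j$ is convolved with a sufficiently narrow smooth probability density. This operation preserves A1.

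Suppose that the claim fails for a sequence of widths tending to zero. For each width, take an admissible sequence that halves the gap within $K/300$ steps, and stop it when it first does so. The iterates are uniformly bounded. Before the last iterate, the gradients are bounded away from zero, so the step lengths are bounded too. A convergent subsequence then yields an admissible sequence for (17) that contradicts Theorem 2 i).

## 5 Conclusion

For the simple subproblem (2), the acceptance test by itself limits the worst-case speed. When the dimension may grow with $\kappa$, no choice of scalar or radius gives a monotone method a cost below order $\kappa^{3/4}$. No test that confines the iterates to the initial level set permits a cost below order $\kappa^{2/3}$. On separable problems of polynomial dimension, Algorithm 1 attains both bounds up to logarithmic factors, together with the dependence on the weight in (4) between them.

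Two questions remain open. The first is the optimal exponent without separability, where our lower bounds hold but need not be sharp. In particular, we have not proved a gap between monotone and nonmonotone methods over that larger class. The second is whether the exponent $2/3$ can be attained with a short memory $M$, as is used in practice. The constants in our analysis are large, and we make no claim about the practical performance of Algorithm 1.

## References

1. Ahookhosh, M. and Amini, K. *An efficient nonmonotone trust-region method for unconstrained optimization*, Numer. Algorithms 59 (2012) 523–540.
2. Akaike, H. *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math. 11 (1959) 1–16.
3. Altschuler, J. M. and Parrilo, P. A. *Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule*, J. ACM 72 (2025).
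4. Altschuler, J. M. and Parrilo, P. A. *Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule*, arXiv:2412.05790, 2024.
5. Barzilai, J. and Borwein, J. M. *Two-point step size gradient methods*, IMA J. Numer. Anal. 8 (1988) 141–148.
6. Biglari, F. and Solimanpur, M. *Scaling on the spectral gradient method*, J. Optim. Theory Appl. 158 (2013) 626–635.
7. Cartis, C., Sampaio, Ph. R. and Toint, Ph. L. *Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization*, Optimization 64 (2015) 1349–1361.
8. Dai, Y. H. *On the nonmonotone line search*, J. Optim. Theory Appl. 112 (2002) 315–330.
9. Grapiglia, G. N. and Sachs, E. W. *On the worst-case evaluation complexity of non-monotone line search algorithms*, Comput. Optim. Appl. 68 (2017) 555–577.
10. Grippo, L., Lampariello, F. and Lucidi, S. *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal. 23 (1986) 707–716.
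11. Jeong, Y. and Hong, Y. *Silver rate is sharp for gradient descent*, arXiv:2611.30100, 2026.
12. Kalousek, Z. *Steepest descent method with random step lengths*, Found. Comput. Math. 17 (2017) 359–422.
13. Liu, K. and Ye, Y. *Silver rate is (almost) optimal for gradient descent: the strongly convex case*, arXiv:2609.26873, 2026.
14. Ma, J. and Chen, Y. *A lower bound for stepsize-based acceleration of gradient descent*, arXiv:2608.10418, 2026.
15. Nemirovsky, A. S. and Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
16. Raydan, M. *The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem*, SIAM J. Optim. 7 (1997) 26–33.
17. Saeidian, Z. and Peyghami, M. R. *An adaptive nonmonotone trust region method for unconstrained optimization problems based on a simple subproblem*, Iran. J. Numer. Anal. Optim. 5(2) (2015) 95–117.
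18. Yang, S. and Yuan, Y. X. *The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces*, arXiv:2608.07839, 2026.
19. Young, D. *On Richardson's method for solving linear systems with positive definite matrices*, J. Math. and Phys. 32 (1953) 243–255.
20. Zhang, H. C. and Hager, W. W. *A nonmonotone line search technique and its application to unconstrained optimization*, SIAM J. Optim. 14 (2004) 1043–1056.
21. *Adaptive gradient descent breaks the silver rate*, arXiv:2612.38130, 2026.
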